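# Bounded Regret with Any Equilibrium Partner

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An AI agent that joins an unfamiliar human must learn how that human behaves while the task is under way. Li [11] formulates this problem as a Markov game with a shared reward, in which the human follows a fixed policy from a hypothesis set $\mathcal H$. That paper generates $\mathcal H$ by best response dynamics, whose rest points are Nash equilibria. It measures $\mathcal H$ by its *type number*, the number of distinct optimal values among its members, and states a regret bound of order $\sqrt K$ over $K$ episodes for the MEX algorithm [14].

We ask what happens when these two ingredients are combined. **If $\mathcal H$ contains every equilibrium policy of the game, pure or mixed, how many types does it have, and what does it cost to learn to work with an unknown member?** We assume that the AI agent knows the game and observes the human's actions.

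This set can be infinite, and its members can induce arbitrarily small suboptimality gaps. Nevertheless, the total cost of learning is bounded. In Section 4 we show that the type of an equilibrium partner depends only on *which* actions it uses. Its optimal value is the value of the zero-sum game in which an adversary is restricted to those actions. The AI agent therefore never has to estimate a probability.

Let the game have $S$ states, $A$ actions, horizon $H$ and discounted horizon $\Lambda\le H$. In Section 5 we give an efficient, parameter-free algorithm with regret at most $\Lambda^2SA$ for all $K$. We prove that this is optimal up to an absolute constant as $K\to\infty$. The linear dependence on $A$ comes from the dynamics: in one-step games, regret $O(\sqrt A)$ is achievable. Section 6 treats imperfect partners and larger teams. The worst-case dependence on $K$ is as follows.

| Partner | Regret |
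|---|---|
| One equilibrium partner | $\Theta(\Lambda^2SA)$ for all large $K$ |
| Several equilibrium partners | between $\log K$ and $\log^2K$ |
| One partner who could gain $\varepsilon$ by deviating | $\sqrt{\varepsilon K}$, up to logarithmic terms |
| One arbitrary partner | $\sqrt K$, up to logarithmic terms |

None of the upper bounds involves a gap, a minimum action probability, or the size of the hypothesis set.

## 2 Related Work

**Ad-hoc teamwork:** Partners are grouped by optimal value in [11] and by best response in [10][19]. Worst-case distributions over partners are studied in [21]. We know of no earlier regret bound that exploits the partner's equilibrium condition in a shared-reward game.

**Regret in tabular MDPs:** A fixed partner induces an MDP, for which the minimax regret is $\tilde\Theta(\sqrt{H^3SAK})$ [5][23]; see [22] for the logarithmic factors. Known faster rates depend on gaps [17][20] or require small variance [23][24]. An equilibrium partner guarantees neither. Bounded regret in structured bandits appears in [2][8], with gap-dependent constants.

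**Markov games:** The closest algorithms to ours are R-max [1], which plans by maximin with an optimistic default, and the double oracle method [16], which solves games restricted to the actions generated so far. The closest benchmark is the empirical Nash value of [12][13], which restricts an opponent to the mixed actions it has played. For that benchmark, [12] obtains $\tilde O(\sqrt K)$ regret in the harder setting of an unknown game with hidden actions.

**Counting equilibria:** Quint and Shubik [18] show that a nondegenerate $A\times A$ coordination game has at most $2^A-1$ equilibria. The one-step case of Theorem 4 is closely related, and we regard it as known. Our contribution is the regret analysis.

**Techniques:** Our lower bound uses the waiting state and tree of [5], and the equal-revenue distributions of auction theory. Section 6 builds on variance penalization [6][15] and on the idea of Neyman orthogonality [7].

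## 3 Prerequisite

### 3.1 Episodic Markov Game

The game has a state space of size $S$, a common action space $\mathcal A$ of size $A\ge2$, a kernel $\mathbb P(\cdot|s,a,b)$ and a shared reward $r(s,a,b)\in[0,1]$. Each episode starts at $s_0$ and has steps $h=0,\dots,H-1$. For a discount factor $\gamma\in(0,1]$, put
$$W_h=\sum_{t=h}^{H-1}\gamma^t,\qquad \Lambda=W_0 .$$
Player 1 (the AI agent) and player 2 (the partner) move simultaneously, with policies $\mu_h(s),\pi_h(s)\in\Delta(\mathcal A)$. For a function $U$ on states and $x\in\Delta(\mathcal A)$, write
$$Q_h[U](s,x,b)=\sum_a x(a)\Big[\gamma^hr(s,a,b)+\sum_{s'}\mathbb P(s'|s,a,b)U(s')\Big].$$
Values are given by $V^{\mu,\pi}_H=0$ and $V_h^{\mu,\pi}(s)=\mathbb E_{b\sim\pi_h(s)}Q_h[V_{h+1}^{\mu,\pi}](s,\mu_h(s),b)$. Let $V(\mu,\pi)=V_0^{\mu,\pi}(s_0)$ and $V^*(\pi)=\max_\mu V(\mu,\pi)$, and let $\mathrm{BR}(\pi)$ be the set of maximizers. For any functions $U_0,\dots,U_H$ with $U_H=0$, telescoping gives
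$$U_0(s_0)-V(\mu,\pi)=\mathbb E_{\mu,\pi}\sum_{h<H}\big[U_h(s_h)-Q_h[U_{h+1}](s_h,\mu_h(s_h),b_h)\big].\tag{1}$$

### 3.2 Regret and Type Number

Player 2 follows a fixed, unknown policy $\pi^*$. Player 1 knows $\mathbb P$ and $r$, and sees each action of player 2 after it is taken. The regret $\mathrm{Reg}(K)$ is $KV^*(\pi^*)$ minus the expected sum of the returns of $K$ episodes. If player 1 uses $\mu^k$ in episode $k$, then
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big[V^*(\pi^*)-V(\mu^k,\pi^*)\big].$$
Our lower bounds allow arbitrary randomized, history-dependent algorithms that know $K$.

The type number of [11] equals $n(\mathcal H)=|\{V^*(\pi):\pi\in\mathcal H\}|$, whichever best response oracle is used to define it.

## 4 Classifying Equilibrium Partners by Supports

### 4.1 Equilibrium Partners

**Definition 1.** *A policy $\pi$ is an equilibrium partner if some $\mu\in\mathrm{BR}(\pi)$ satisfies $V(\mu,\pi')\le V(\mu,\pi)$ for all $\pi'$. We call $\mu$ a mate of $\pi$. The set of equilibrium partners is denoted by $\mathcal H_{\rm eq}$.*

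We say that $(h,s)$ is *on path* if it has positive probability under $(\mu,\pi)$. The partner need not act rationally off path.

**Lemma 2.** *Let $\mu$ be a mate of $\pi$. If $(h,s)$ is on path and $b\in\operatorname{supp}\pi_h(s)$, then*
$$Q_h[V^{\mu,\pi}_{h+1}](s,\mu_h(s),b)=V_h^{\mu,\pi}(s).$$

**Proof.** Replacing $\pi_h(s)$ by $b$ changes $V(\mu,\pi)$ by $\Pr(s_h=s)$ times the left side minus the right side. Hence the left side is at most the right side for every $b$. Its average under $\pi_h(s)$ equals the right side, so equality holds on the support. □

### 4.2 Support Games

**Definition 3.** *A pattern $T$ is a family of sets $T_h(s)\subseteq\mathcal A$. Its support game has values $U^T_H=0$ and*
$$U^T_h(s)=\begin{cases}\displaystyle\max_{x\in\Delta(\mathcal A)}\min_{b\in T_h(s)}Q_h[U^T_{h+1}](s,x,b),&T_h(s)\ne\emptyset,\\ W_h,&T_h(s)=\emptyset.\end{cases}$$
*The policy $\mu^T$ plays a maximizer, and is arbitrary where $T_h(s)$ is empty. The pattern of supports of $\pi$ is denoted by $T(\pi)$.*

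Backward induction shows that $0\le U_h^T\le W_h$, and that shrinking the sets in $T$ can only increase $U^T$.

**Theorem 4.** *If $\pi\in\mathcal H_{\rm eq}$ and $T=T(\pi)$, then $V^*(\pi)=U_0^T(s_0)$ and $\mu^T\in\mathrm{BR}(\pi)$. In particular,*
$$n(\mathcal H_{\rm eq})\le(2^A-1)^{SH}.$$

**Proof.** Let $\mu$ be a mate. We show by backward induction that $U_h^T(s)\ge V_h^{\mu,\pi}(s)$ on path. If $(h,s)$ is on path and $b\in T_h(s)$, then every possible successor under $(\mu_h(s),b)$ is on path. Taking $x=\mu_h(s)$ in Definition 3 and applying Lemma 2 completes the induction.

Every summand of (1) is nonpositive for $U=U^T$ and the pair $(\mu^T,\pi)$. Therefore
$$V^*(\pi)=V(\mu,\pi)\le U_0^T(s_0)\le V(\mu^T,\pi)\le V^*(\pi).\qquad\square$$

**Example 5.** Let $H=1$, $\mathcal A=\{0,\dots,A-1\}$ and $r(a,b)=2^{-a}\mathbf 1\{a=b\}$. For each nonempty $T\subseteq\mathcal A$, it is an equilibrium for both players to choose $b\in T$ with probability proportional to $2^b$. Its value is $1/\sum_{b\in T}2^b$. Thus all $2^A-1$ types occur.

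**Example 6.** *(Threshold game)* Let $\mathcal A=\{0,\dots,d\}$ and $1\ge v_0>\dots>v_d>0$, with payoff $v_a\mathbf 1\{b\le a\}$. Define a distribution $y^j$ on $\{0,\dots,j\}$ by
$$y^j(\{0,\dots,i\})=v_j/v_i\qquad(i\le j).$$
Against $y^j$, actions $a\le j$ earn $v_j$ and the others earn less. Against action $j$, every $b\le j$ is optimal. So $(j,y^j)$ is an equilibrium with value $v_j$. Moreover, $y^j$ is $y^d$ conditioned on $b\le j$, which gives
$$y^d(b)\ge(v_d/v_j)\,y^j(b)\quad\text{for all }b.\tag{2}$$

## 5 Regret Analysis for Equilibrium Partners

### 5.1 Main Theorem: Bounded Regret

Let $T_h^k(s)$ be the set of actions that player 2 has taken at $(h,s)$ before episode $k$. The **support maximin algorithm** plays $\mu^k=\mu^{T^k}$. It changes its policy at most $SHA$ times, and each change requires at most $SH$ linear programs. It never constructs $\mathcal H_{\rm eq}$.

**Theorem 7.** *For every game, every $\pi^*\in\mathcal H_{\rm eq}$ and every $K$, the support maximin algorithm satisfies*
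$$\mathrm{Reg}(K)\le\sum_{h,s}W_h\,|\operatorname{supp}\pi_h^*(s)|\le\Lambda^2SA .$$

**Proof.** Almost surely $T^k$ is contained in $T(\pi^*)$. Monotonicity and Theorem 4 give $U_0^{T^k}(s_0)\ge V^*(\pi^*)$.

Apply (1) with $U=U^{T^k}$. The summand at step $h$ is nonpositive if $b_h\in T_h^k(s_h)$, and is at most $W_h$ otherwise. Hence
$$\mathrm{Reg}(K)\le\mathbb E\sum_{k,h}W_h\mathbf 1\{b_h^k\notin T_h^k(s_h^k)\}.$$
Each triple $(h,s,b)$ in the support contributes at most once. Finally, $W_h\le\gamma^h\Lambda$ gives $\sum_hW_h\le\Lambda^2$. □

### 5.2 Main Theorem: Optimality

The algorithm discards all frequency information, and its analysis charges the whole remaining return for every new action. Even so, its worst-case bound cannot be improved by more than a constant.

**Theorem 8.** *Let $S\ge8$, $A\ge2$ and $\Lambda\ge4\log_2S+8$. There is a game with the following property. For every integer $1\le J\le A-1$, every $K\ge(1024\Lambda SA)^{J+1}$ and every algorithm, some $\pi^*\in\mathcal H_{\rm eq}$ gives*
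$$\mathrm{Reg}(K)\ge\Lambda^2SJ/3000 .$$
*Consequently, for all sufficiently large $K$, the minimax regret lies between $\Lambda^2SA/6000$ and $\Lambda^2SA$.*

**Proof.** See Appendix 7.2. □

In this game, player 1 buys observations of player 2 from a menu in which cheaper observations arrive more slowly. To rule out a valuable partner quickly enough, player 1 must use a fast and expensive option. This happens at $A-1$ separate scales, each costing order $\Lambda$ per state and time step. The full factor $A$ is obtained only when $K$ is exponential in $A$.

**Remark 9.** Observing the partner's actions is necessary. Let $H=A=2$ and $\gamma=1$. Let the first step lead to a state of reward 1 with probability $\frac12+\theta\mathbf 1\{a=b\}$, with all other rewards zero. Both constant policies are equilibrium partners. If $b$ is hidden, player 1 faces a two-armed Bernoulli bandit with gap $\theta$, and $\theta\asymp K^{-1/2}$ forces regret $\Omega(\sqrt K)$ [9].

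### 5.3 One-Step Games

When $H=1$, observations are free, and the dependence on $A$ changes. We write $r(x,b)=\sum_ax(a)r(s_0,a,b)$.

**Theorem 10.** *Let $H=1$. For every $K$, player 1 has a strategy choosing $x_k\in\Delta(\mathcal A)$ from $b_1,\dots,b_{k-1}$ such that*
$$\sum_{k=1}^K\big[V^*(\pi)-r(x_k,b_k)\big]\le C\sqrt A\tag{3}$$
*for all $\pi\in\mathcal H_{\rm eq}$ and all sequences $b_1,\dots,b_K$ in the support of $\pi$. Here $C$ is an absolute constant. In particular, $\mathrm{Reg}(K)\le C\sqrt A$.*

*When $A$ is a power of $4$, the right side of (3) cannot in general be replaced by anything below $\sqrt A/16$.*

**Proof.** See Appendix 7.3. □

The sharpness claim concerns arbitrary sequences from the support. We do not know whether $\sqrt A$ is also necessary for independent draws from $\pi$.

## 6 Regret Analysis for Imperfect Partners and Teams

### 6.1 Approximate Equilibrium Partners

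**Definition 11.** *A policy $\pi$ is an $(\varepsilon_1,\varepsilon_2)$-equilibrium partner if some $\mu$ satisfies*
$$V(\mu,\pi)\ge V^*(\pi)-\varepsilon_1,\qquad \max_{\pi'}V(\mu,\pi')\le V(\mu,\pi)+\varepsilon_2 .$$

This covers the truncated best response dynamics used in [11]. The improvements along alternating best responses sum to at most $\Lambda$. Hence at least half of the first $t$ policies of player 2 are $(0,2\Lambda/t)$-equilibrium partners.

A single mistake by the partner could mislead the support maximin algorithm forever, so we soften the minimum. Suppose $(h,s)$ has been visited $n$ times, with action $b$ seen $n(b)$ times. Put $\hat\pi(b)=(n(b)+1)/(n+A)$ and $\iota=\log(SHK)$. Before each episode, the **soft maximin algorithm** sets $U_H=0$, computes
$$U_h(s)=\max_{x\in\Delta(\mathcal A)}\Big\{-\frac1\beta\log\sum_b\hat\pi(b)e^{-\beta Q_h[U_{h+1}](s,x,b)}\Big\}+\frac{A+\iota}{\beta(n+A)},\tag{4}$$
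and plays the maximizers. Each objective is concave in $x$.

**Theorem 12.** *Let $\pi^*$ be an $(\varepsilon_1,\varepsilon_2)$-equilibrium partner, and let $\Gamma=SH(2A+\iota)\log(eK)$. For $0<\beta\le1/(16\Lambda)$,*
$$\mathrm{Reg}(K)\le K\varepsilon_1+16\beta\Lambda K\varepsilon_2+\Gamma/\beta+\Lambda .$$
*In particular, $\beta=\min\{1/(16\Lambda),\sqrt{\Gamma/(16\Lambda K\varepsilon_2)}\}$ gives*
$$\mathrm{Reg}(K)\le K\varepsilon_1+8\sqrt{\Lambda\Gamma\,\varepsilon_2K}+17\Lambda\Gamma .$$

**Proof.** See Appendix 7.4. □

Every policy is a $(0,\Lambda)$-equilibrium partner, so the theorem also covers arbitrary partners.

**Remark 13.** The order $\sqrt{\varepsilon K}$ is necessary for $(0,\varepsilon)$-equilibrium partners when $1/K\le\varepsilon\le1$. Take $H=1$, $\mathcal A=\{0,1,2\}$ and $r(a,b)=\mathbf 1\{b=a\text{ or }b=2\}$. Consider
$$\pi^\pm=\big(\varepsilon(1\pm\theta)/2,\ \varepsilon(1\mp\theta)/2,\ 1-\varepsilon\big),\qquad\theta=1/(2\sqrt{\varepsilon K}).$$
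Both have optimal value at least $1-\varepsilon$, so both are $(0,\varepsilon)$-equilibrium partners. Their best responses differ, a wrong action costs at least $\varepsilon\theta$, and the KL divergence over $K$ episodes is $O(K\varepsilon\theta^2)=O(1)$. Fact (F2) of Appendix 7.1 then gives regret $\Omega(\sqrt{\varepsilon K})$ for one of them. We do not claim that the dependence on $S$, $A$ and $H$ in Theorem 12 is optimal.

### 6.2 Several Partners

Now replace player 2 by $m$ partners who randomize independently, so that $b=(b_1,\dots,b_m)$. All of their actions are observed. Their policies form an *equilibrium team* if some $\mu$ completes them to a Nash equilibrium of the shared-reward game.

Each partner is indifferent only to its own deviations, and supports no longer determine values. However, errors in estimating the team affect the mate's value only at second order.

**Theorem 14.** *Let $\kappa=mA\log(K+1)+\log(SHK^2)$. There is an algorithm that satisfies, for every equilibrium team,*
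$$\mathrm{Reg}(K)\le12\Lambda SH\kappa\,(2+\log K)+\Lambda .$$
*Conversely, there is a fixed game with $m=A=H=2$ in which every algorithm has regret $\Omega(\log K)$ with some equilibrium team.*

**Proof.** See Appendix 7.5. □

## 7 Appendix

### 7.1 Lemmas

We use three published facts.

- **(F1)** Burkholder's weak-type inequality [3]: there is an absolute constant $C_0$ such that every nonnegative martingale satisfies $\Pr\big((\sum_k(X_k-X_{k-1})^2)^{1/2}>t\big)\le C_0\mathbb EX_0/t$ for $t>0$.
- **(F2)** The Bretagnolle–Huber inequality [9]: $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P'\|P)}$ for every event $E$.
- **(F3)** The method of types [4]: $n$ independent draws from $p\in\Delta(\mathcal A)$ have at most $(n+1)^A$ possible empirical distributions, and each such $\hat p$ has probability at most $e^{-n\mathrm{KL}(\hat p\|p)}$.

For concentration arguments, we draw an independent sequence of partner actions for each $(h,s)$ in advance, and reveal its $n$th entry at the $n$th visit.

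**Lemma 15.** *Let $(X_k,\mathcal F_k)_{k=0}^K$ be a martingale in $\Delta(\mathcal A)$, with $D_k=X_k-X_{k-1}$. Let $u_k\in[-1,1]^{\mathcal A}$ be random vectors with $\langle u_k,D_l\rangle=0$ for all $l>k$. Then*
$$\mathbb E\sum_k|\langle u_k,D_k\rangle|=O(\sqrt A).$$

**Proof.** Put $\sigma_a=(\sum_kD_k(a)^2)^{1/2}$ and $Z=\sum_a\sigma_a^{3/4}$. For any set $L$ of $j$ indices, the matrix $(\langle u_k,D_l\rangle)_{k,l\in L}$ is triangular. The Cauchy–Binet formula and Hadamard's inequality give
$$\prod_{k\in L}|\langle u_k,D_k\rangle|\le j^{j/2}\sum_{I\subseteq\mathcal A,\,|I|=j}\ \prod_{a\in I}\sigma_a\le j^{j/2}\Big(\frac{Z^j}{j!}\Big)^{4/3}.$$
Since $j!\ge(j/e)^j$, the $j$th largest of the numbers $|\langle u_k,D_k\rangle|$ is at most $(eZ)^{4/3}j^{-5/6}$. It is zero for $j>A$. Thus
$$\sum_k|\langle u_k,D_k\rangle|\le6A^{1/6}(eZ)^{4/3}.\tag{5}$$

Let $Z_k$ be defined like $Z$ using only $D_1,\dots,D_k$, with $Z_0=0$. Integrating (F1) conditionally on $\mathcal F_k$ gives
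$$\mathbb E\Big[\Big(\sum_{l>k}D_l(a)^2\Big)^{3/8}\,\Big|\,\mathcal F_k\Big]\le4\,(C_0X_k(a))^{3/4}.$$
The function $t^{3/8}$ is subadditive, and $\sum_a|x_a|^{3/4}\le A^{1/4}\|x\|_1^{3/4}$. Hence
$$\mathbb E[Z-Z_{k-1}|\mathcal F_k]\le c:=(2+4C_0^{3/4})A^{1/4}.$$
We finish with Garsia's argument. Since $Z_k$ is nondecreasing, $Z^2\le2\sum_k(Z_k-Z_{k-1})(Z-Z_{k-1})$. So $\mathbb EZ^2\le2c\,\mathbb EZ\le2c^2$, and $\mathbb EZ^{4/3}=O(A^{1/3})$. Substitute this into (5). □

For product distributions, write $d(\rho,\pi)^2=\sum_i\|\sqrt{\rho_i}-\sqrt{\pi_i}\|_2^2$. The function $d$ is a metric.

**Lemma 16.** *Let $\pi=\bigotimes_i\pi_i$. Suppose $g:\mathcal A^m\to[-\Lambda,\Lambda]$ satisfies $\mathbb E_\pi[g|b_i]=0$ for every $i$ and every $b_i\in\operatorname{supp}\pi_i$. Then every product distribution $\rho$ satisfies $|\mathbb E_\rho g|\le3\Lambda\,d(\rho,\pi)^2$.*

**Proof.** Write $\sqrt{\rho_i}=c_i\sqrt{\pi_i}+u_i$ with $u_i\perp\sqrt{\pi_i}$. Then $c_i^2+\|u_i\|^2=1$, and $\sigma:=\sum_i\|u_i\|^2\le d(\rho,\pi)^2$.

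Expand $\Psi=\bigotimes_i\sqrt{\rho_i}$ as $\Psi_0+\Psi_1+\Psi_2$, collecting the terms with zero, one, and at least two factors $u_i$. All terms are mutually orthogonal. Their squared norms are the outcome probabilities of independent trials with success probabilities $\|u_i\|^2$. Hence $\|\Psi-\Psi_0\|^2\le\sigma$ and $\|\Psi_2\|^2\le\sigma^2/2$.

The hypothesis gives $\langle\Psi_0,g\Psi_0\rangle=\langle\Psi_0,g\Psi_1\rangle=0$. Therefore
$$|\mathbb E_\rho g|=\big|2\langle\Psi_0,g\Psi_2\rangle+\langle\Psi-\Psi_0,g(\Psi-\Psi_0)\rangle\big|\le(\sqrt2+1)\Lambda\sigma.\qquad\square$$

### 7.2 Proof of Theorem 8

**Proof.** Let $\mathcal A=\{0,\dots,d\}$, $R=\Lambda^2SA$ and $\rho=\Lambda/(256R)$. For $j<d$, set
$$n_j=4^j,\qquad\delta_j=\frac1{2n_j},\qquad p_j=\frac{\rho^j}{\Lambda},\qquad f_j=\frac{\Lambda\delta_j}4,\qquad g_j=\frac{p_j\Lambda\delta_j}8 .$$
Set $\delta_d=p_d=f_d=0$, and let $v_j=\frac12+\delta_j$ for all $j$.

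**The game.** Let $D$ be the largest integer with $2^{D+1}+4\le S$. Then $2^D\ge S/8$ and $\Lambda\ge4(D+3)$. The states are $s_0$, a waiting state $w$, a complete binary tree of depth $D$, and three absorbing states with rewards $0$, $\frac12$ and $1$. Any remaining states are unreachable and absorbing. The reward is $\frac12$ at $w$ and throughout the tree.

- At $s_0$, player 1's action $i$, called the *option*, has reward $\frac12-p_if_i$. It leads to $w$ with probability $p_i$, and otherwise to the absorbing state of reward $\frac12$.
- At $w$, player 1 either stays or moves to the root of the tree. At an internal node, player 1 selects a child.
- At a leaf, the pair $(a,b)$ leads to the state of reward 1 with probability $v_a\mathbf 1\{b\le a\}$, and otherwise to the state of reward 0.

A *site* is a pair $z=(h,\text{leaf})$ with $D+2\le h\le\Lambda/2-1$. There are at least $2^D\Lambda/4\ge S\Lambda/32$ sites. After entering $w$, player 1 can reach any chosen site with certainty. An episode visits at most one site, and every site has $W_{h+1}\ge\Lambda-(h+1)\ge\Lambda/2$.

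**The partners.** Let $\pi^\circ$ play the distribution $y^d$ of Example 6 at every leaf, and action 0 elsewhere. For $j<J$, let $\pi^{z,j}$ differ from $\pi^\circ$ only by playing $y^j$ at $z$. Player 2's actions matter only at leaves, so Example 6 shows that all these policies are equilibrium partners. A mate plays the corresponding threshold at each leaf and acts optimally elsewhere.

Under $\pi^\circ$, the optimal value is $\Lambda/2$, and option $i$ incurs regret at least $p_if_i$. Charge a fee $f_i$ whenever option $i$ leads to $w$. Then
$$\mathrm{Reg}(K)\text{ under }\pi^\circ\ \ge\ \text{the expected total fee}.\tag{6}$$
We may assume that the regret under every $\pi^{z,j}$ is at most $R$, since otherwise the theorem already holds.

**Behavior under $\pi^{z,j}$.** Given the past and the option $i$, the expected return of an episode is at most
$$\Lambda/2-p_if_i+W_{h+1}\delta_j\Pr(\text{visit }z),\qquad\Pr(\text{visit }z)\le p_i .\tag{7}$$
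Both bounds can be attained together. Taking $i=j$ gives $V^*(\pi^{z,j})\ge\Lambda/2+2g_j$.

Call an option $i>j$ *slow*. By (7), it returns at most $\Lambda/2+8\rho g_j\le\Lambda/2+g_j$. Thus slow options are used at most $R/g_j$ times in expectation. The expected number of visits to $z$ that they produce is at most $\rho p_jR/g_j=n_j/16$. By Markov's inequality, they produce more than $n_j/4$ visits with probability at most $1/4$.

Let $\tau$ be the episode of the $n_j$th visit to $z$, with $\tau=\infty$ if there is none. The conditional regret of every episode is nonnegative, and the event $\{k\le\tau\}$ is determined before episode $k$. Summing (7) over $k\le\min(\tau,K)$ gives
$$R\ge2g_jK\Pr(\tau>K)-\Lambda\delta_jn_j .$$
Since $\Lambda\delta_jn_j\le R$, we obtain $\Pr(\tau>K)\le R/(g_jK)$. This is at most $1/4$, because
$$4R/g_j=64R\,(1024\Lambda SA)^j\le(1024\Lambda SA)^{j+2}\le K .$$
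Let $E_{z,j}$ be the event that $\tau\le K$ and at most $n_j/4$ of the first $n_j$ visits to $z$ come from slow options. We have shown that it has probability at least $1/2$ under $\pi^{z,j}$.

**Change of measure.** The event $E_{z,j}$ is determined by a history containing at most $n_j$ partner actions at $z$. By (2), its probability under $\pi^\circ$ is at least
$$\tfrac12(v_d/v_j)^{n_j}=\tfrac12(1+1/n_j)^{-n_j}\ge\frac1{2e}.$$

**Adding the fees.** Consider the visits to $z$ whose serial numbers lie in $(n_j/4,n_j]$. On $E_{z,j}$, at least $n_j/2$ of them come from options $i\le j$. Their fees total at least $n_jf_j/2=\Lambda/16$. Different pairs $(z,j)$ involve disjoint sets of episodes. By (6), the regret under $\pi^\circ$ is at least
$$\frac{S\Lambda}{32}\cdot J\cdot\frac1{2e}\cdot\frac\Lambda{16}\ge\frac{\Lambda^2SJ}{3000}.\qquad\square$$

### 7.3 Proof of Theorem 10

**Proof. Upper bound.** Let $q_b=r(s_0,\cdot,b)$. Call a sequence $b_1,\dots,b_K$ *admissible* if some $x\in\Delta(\mathcal A)$ makes $\langle x,q_{b_k}\rangle$ independent of $k$. For each admissible sequence, fix such an $x^*$ with the largest common value. By Lemma 2, a sequence in the support of $\pi\in\mathcal H_{\rm eq}$ is admissible, and its common value is at least $V^*(\pi)$. It therefore suffices to bound $\sum_k\langle x^*-x_k,q_{b_k}\rangle$ on admissible sequences.

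There are finitely many sequences. The strategies form a compact convex set on which this loss is affine. By the minimax theorem, it suffices to bound the expected loss when the sequence is drawn from an arbitrary known distribution.

Let $X_k=\mathbb E[x^*|b_1,\dots,b_k]$, and play $x_k=X_{k-1}$. Put $D_k=X_k-X_{k-1}$ and $u_k=q_{b_k}-q_{b_1}$. The first round costs at most 1. For $k\ge2$, the expected cost is $\mathbb E\langle D_k,q_{b_k}\rangle=\mathbb E\langle D_k,u_k\rangle$. Since $\langle u_k,x^*\rangle=0$, we have $\langle u_k,X_l\rangle=0$ for all $l\ge k$. Lemma 15 now gives (3).

**Sharpness.** Let $A=4n$ with $n=4^t$. Let $G_1$ be the $t$th tensor power of the $4\times4$ Sylvester–Hadamard matrix, and $G_2$ the $t$th tensor power of $\mathbf 1\mathbf 1^\top-2I_4$. Both have entries $\pm1$ and satisfy $G_p^\top G_p=nI$. Each row of $G_1$ has inner product $\pm\sqrt n$ with each row of $G_2$.

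The actions of player $p$ are triples $(\alpha,\beta,\chi)\in\mathbb R^n\times\mathbb R^n\times\{0,1\}$ of two kinds: $(\pm e_i,0,0)$ and $(0,\pm G_p^\top e_i,1)$, for $1\le i\le n$. The reward is $(M+2)/4$, where
$$M=\langle\alpha,\beta'\rangle+\langle\beta,\alpha'\rangle+\frac{\chi\chi'-\langle\beta,\beta'\rangle}{\sqrt n}\in[-2,2].$$

Fix $\xi\in\{\pm1\}^n$. Let player $p$ put mass $1/(2n)$ on each $(\xi_ie_i,0,0)$. On the second kind, use total mass $1/2$ with signed masses $G_p\xi/(2n^{3/2})$. This vector has $\ell_1$ norm at most $1/2$, and any leftover mass is split equally between two opposite actions.

Either strategy has mean $(\xi/(2n),\,\xi/(2\sqrt n),\,1/2)$. Against it, an action earns $M=(\langle\alpha,\xi\rangle+\chi)/(2\sqrt n)$ in expectation. So the two strategies form an equilibrium with expected $M$ equal to $1/(2\sqrt n)$.

Now draw $\xi$ uniformly and let $b_k=(\xi_ke_k,0,0)$ for $k\le K=n$. Since $x_k$ is independent of $\xi_k$, every strategy earns expected $M=0$ in each round. The left side of (3) has expectation $\sqrt n/8=\sqrt A/16$. □

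### 7.4 Proof of Theorem 12

**Proof.** Let $U^k$ be the functions computed from (4) before episode $k$. We split the regret as
$$\mathrm{Reg}(K)=\underbrace{\mathbb E\sum_k\big[V^*(\pi^*)-U_0^k(s_0)\big]}_{\text{Term (i)}}+\underbrace{\mathbb E\sum_k\big[U_0^k(s_0)-V(\mu^k,\pi^*)\big]}_{\text{Term (ii)}} .$$

**Term (i).** Take $\mu$ from Definition 11 and write $V_h=V_h^{\mu,\pi^*}$. Let $M_h$ be player 2's optimal value function against $\mu$, and put $g_h=M_h-V_h\in[0,\Lambda]$. Thus $g_0(s_0)\le\varepsilon_2$. The function
$$\varphi(t)=8\beta t(2\Lambda-t)$$
is concave, nondecreasing and 1-Lipschitz on $[0,\Lambda]$.

Fix $(h,s)$, write $g=g_h(s)$, and define
$$f(b)=M_h(s)-Q_h[V_{h+1}](s,\mu_h(s),b),\qquad Y(b)=\beta\big[f(b)+\varphi(f(b))-g-\varphi(g)\big].$$
Let $s'$ be the successor under $(\mu_h(s),b)$. The Bellman equation for $M$ gives
$$0\le\mathbb E[g_{h+1}(s')|b]\le f(b)\le\Lambda .\tag{8}$$
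For $b\sim\pi_h^*(s)$, we have $\mathbb Ef=g$. Consequently $\mathbb EY=-8\beta^2\operatorname{Var}f$ and $|Y|\le2\beta|f-g|\le1/8$. The inequality $\exp(e^y-1)\le1+y+2y^2$ for $|y|\le1/8$ now gives $\mathbb E\exp(e^Y-1)\le1$.

Let $b^{(1)},b^{(2)},\dots$ be the partner's successive actions at $(h,s)$. By the maximal inequality for nonnegative supermartingales and a union bound, with probability at least $1-1/K$,
$$\sum_{i\le n}\big(e^{Y(b^{(i)})}-1\big)\le\iota\quad\text{for all }h,s,n .$$
The $A$ pseudo-observations in $\hat\pi$ contribute at most $A$ more. On this event,
$$\log\mathbb E_{\hat\pi}e^Y\le\mathbb E_{\hat\pi}(e^Y-1)\le\frac{A+\iota}{n+A}.\tag{9}$$

On the same event we claim that $U_h^k\ge V_h-\varphi(g_h)$. This holds at $h=H$. If it holds at $h+1$, then Jensen's inequality and (8) give
$$Q_h[U_{h+1}^k](s,\mu_h(s),b)\ge M_h(s)-f(b)-\varphi(f(b))=V_h(s)-\varphi(g)-Y(b)/\beta .$$
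Taking $x=\mu_h(s)$ in (4) and using (9) proves the claim at $h$.

It follows that $U_0^k(s_0)\ge V^*(\pi^*)-\varepsilon_1-16\beta\Lambda\varepsilon_2$ on this event. Since $U^k\ge0$ always,
$$\text{Term (i)}\le K\varepsilon_1+16\beta\Lambda K\varepsilon_2+\Lambda .$$

**Term (ii).** Put $p=\pi_h^*(s)$. For any function $q$, Jensen's inequality gives
$$-\beta^{-1}\log\mathbb E_{\hat\pi}e^{-\beta q}\le\mathbb E_pq+\beta^{-1}\mathrm{KL}(p\|\hat\pi).$$
Let $\hat\pi_n$ be the estimate from the first $n$ draws. The binomial bound $\mathbb E[p(b)/(n(b)+1)]\le1/(n+1)$ implies
$$\mathbb E\,\mathrm{KL}(p\|\hat\pi_n)\le\log\mathbb E\sum_b\frac{p(b)^2}{\hat\pi_n(b)}\le\log\frac{n+A}{n+1}\le\frac A{n+1}.$$
Apply (1). Each $(h,s)$ is visited at most once with each count $n$, and the divergences and bonuses are nonnegative. Hence
$$\text{Term (ii)}\le\frac{SH}\beta\sum_{n=0}^{K-1}\Big(\frac A{n+1}+\frac{A+\iota}{n+A}\Big)\le\frac\Gamma\beta .$$

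**Combining the terms** gives the first bound. Substituting $\beta$ gives the second. □

### 7.5 Proof of Theorem 14

**Proof. Upper bound.** For a pair $(h,s)$ visited $n$ times, put $c_n=\kappa/\max(n,1)$. Let $\hat\pi$ be the product of the partners' empirical marginals. Let $\mathcal C$ be the set of product distributions $\rho$ with $d(\rho,\hat\pi)^2\le c_n$, or all product distributions if $n=0$. Set $U_H=0$ and play the maximizers in
$$U_h(s)=\max_x\min_{\rho\in\mathcal C}\mathbb E_{b\sim\rho}Q_h[U_{h+1}](s,x,b)+12\Lambda c_n .$$

We have $\|\sqrt{\hat p}-\sqrt p\|^2\le\mathrm{KL}(\hat p\|p)$. By independence and (F3), the probability that $\pi_h^*(s)\notin\mathcal C$ at a given count $n\le K$ is at most $(n+1)^{mA}e^{-\kappa}$. Thus all sets contain the true distributions with probability at least $1-1/K$. Episodes that start with an invalid set contribute at most $\Lambda$ to the regret in total.

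Consider an episode that starts with valid sets. Let $\mu$ complete $\pi^*$ to an equilibrium. Let $\tilde V_h$ equal $V_h^{\mu,\pi^*}$ on path and zero off path. We show by backward induction that $U_h\ge\tilde V_h$. This is immediate off path, and also when $n=0$, since then the bonus exceeds $\Lambda$. Otherwise, put
$$g(b)=Q_h[\tilde V_{h+1}](s,\mu_h(s),b)-\tilde V_h(s).$$
Joint actions in the support lead only to on-path states. The proof of Lemma 2, applied to each partner, therefore verifies the hypothesis of Lemma 16. Every $\rho\in\mathcal C$ has $d(\rho,\pi_h^*(s))^2\le4c_n$, so $\mathbb E_\rho g\ge-12\Lambda c_n$. Taking $x=\mu_h(s)$ completes the induction.

Since $\pi_h^*(s)\in\mathcal C$, identity (1) bounds the regret of the episode by the expected sum of its bonuses. Finally, $\sum_{n<K}c_n\le\kappa(2+\log K)$ for each $(h,s)$.

**Lower bound.** Let $\gamma=1$, with reward zero at $s_0$. Action 0 of player 1 leads to a state of reward $0.45$. Action 1 leads to a state $s$, where $a=0$ pays $0.4$ and $a=1$ pays $\mathbf 1\{b_1\ne b_2\}$.

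At $s$, each partner plays 1 with probability $1/2$ under $\pi$, and with probability $1/4$ under $\pi'$. Elsewhere they play 0. The team $\pi$ is in equilibrium with the policy that always plays 1, with value $0.5$. The team $\pi'$ is in equilibrium with the policy that always plays 0, with value $0.45$.

Let $N$ count the visits to $s$. The two regrets are at least $\mathbb E_\pi(K-N)/20$ and $\mathbb E_{\pi'}N/20$. Suppose both are at most $R$. One visit contributes KL divergence less than 1, so the laws of the histories satisfy $\mathrm{KL}(P_{\pi'}\|P_\pi)\le\mathbb E_{\pi'}N\le20R$. Applying (F2) to $\{N\le K/2\}$ gives
$$2R\ge\frac K{80}\,e^{-20R}.$$
Hence $R=\Omega(\log K)$. □
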